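\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\allowdisplaybreaks[2]
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\md}[1]{\mathbf{#1}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\bsig}{\boldsymbol{\sigma}}
\newcommand{\bzeta}{\boldsymbol{\zeta}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\Jc}{\mathcal{J}^{\mathrm c}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\T}{\mathrm{T}}
\newcommand{\Om}{\Omega_{\mathrm{excl}}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\clip}{clip}

\title{Lifted Exclusive Group Lasso for Recovery\\ Below the Lasso Threshold}
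\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The recovery from Gaussian measurements of a vector with few nonzero entries in
each of many small, known groups is studied. The question is whether convex
optimization can turn this exclusive structure into fewer measurements than the
Lasso needs. It is shown that no convex penalty can: for any bounded range and
any density of the amplitudes, every convex regularizer fails on typical signals
below the Donoho--Tanner threshold. It is then shown that a semidefinite program
can. The program lifts the exclusive group Lasso to second moments and imposes
the measurements on those moments. Its phase transition is determined exactly in
an explicit parameter range. For all fixed group sizes and sparsity levels, it
recovers any signal of bounded dynamic range, stably, from a number of
measurements that is a constant fraction below the Donoho--Tanner threshold.
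With $K$ exclusive pairs and amplitudes uniform on $[1,2]$, for instance, $1.55K$
measurements suffice, whereas every convex penalty needs $1.66K$.
\end{abstract}

\section{Introduction}

Structured sparsity rests on the idea that prior knowledge about the support of
a signal should reduce the number of measurements needed to recover it. For
Gaussian measurements the benchmark is precise. Minimization of the $\ell_1$
norm succeeds above the Donoho--Tanner threshold and fails below it
\cite{DT,ALMT}, and a structured method is worthwhile to the extent that it
works below that threshold.

In \emph{exclusive group sparsity}, the variables are split into known groups
and only a few variables in each group are active. The standard penalty for this
model is the exclusive Lasso of Zhou, Jin and Hoi \cite{Zhou}. Obozinski and
Bach \cite{OB} identified it as the tightest homogeneous convex relaxation of a
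natural one-per-group penalty. Campbell and Allen \cite{CA} studied its
statistical consistency, and sharper error bounds were recently obtained by Chew
et al.\ \cite{Chew}. Our starting point is the work of Gregoratti, Mestre and
Buelga \cite{GMB}, who developed proximal and active set algorithms for this
norm and proved signed support consistency under an incoherence condition.

None of these results shows that exclusivity saves measurements. In the
simulations of \cite{GMB}, the exclusive norm brings no major gain over the
ordinary Lasso, which the authors attribute to the weakness of the structure.
This leaves a basic question open: can any efficient convex method exploit
exclusivity to go below the Lasso threshold?

We answer this question for many groups of bounded size. The answer depends on
what is meant by a convex method.
\begin{itemize}
\item \emph{A convex penalty cannot do it} (Theorem~\ref{thm:barrier}). Below
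the Lasso threshold, every convex regularizer has an error comparable to the
norm of the signal. This holds even if the regularizer is designed for the
partition and for the amplitude distribution, and whatever the loss function and
the tuning.
\item \emph{A convex lifting can} (Theorem~\ref{thm:sharp} and
Corollary~\ref{cor:gain}). A semidefinite program with one matrix constraint of
order $p+1$, where $p$ is the number of variables, recovers the same signals
exactly and stably below the Lasso threshold. We compute its phase transition.
\end{itemize}
To our knowledge, this is the first convex program that is proved to beat the
Donoho--Tanner threshold by using exclusivity. The mechanism is specific to this
structure. The squared exclusive norm is curved along one direction in each
group, and on the null space of the measurement matrix this curvature can be
traded for sharper corners. The trade destroys convexity in the original
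variables, but not in the lifted ones.

The paper proceeds as follows. Section~\ref{sec:form} introduces the lifted
program and relates it to earlier work, and Section~\ref{sec:prop} gives its
basic properties. Section~\ref{sec:rec} states the recovery results.
Section~\ref{sec:barrier} states the limit of convex penalties.
Section~\ref{sec:num} evaluates the gain for pairs, and Section~\ref{sec:conc}
concludes. The longer proofs are in the appendices.

\section{Lifted exclusive group sparsity formulation}\label{sec:form}

Let $\G$ be a partition of $[p]=\{1,\dots,p\}$ into $K$ groups. The unknown
vector $\md x^*\in\R^p$ has support $\J$ and sign vector
$\bsig\in\{0,\pm1\}^p$. We observe $\md y=\md A\md x^*+\md w\in\R^n$, where
$\norm{\md w}\le\varepsilon$ and $\norm{\cdot}$ is the Euclidean norm. The
exclusive group sparsity norm is defined by
\[
\Om^2(\md x)=\sum_{G\in\G}\norm{\md x_G}_1^2 .
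\]
For a matrix, let $\norm{\cdot}_1$ be the sum of the absolute values of its
entries. Then $\norm{\md x_G}_1^2=\norm{\md x_G\md x_G^\T}_1$, so $\Om^2$ is a
convex function of $\md x\md x^\T$. We replace this product by a symmetric
matrix $\md X$, with diagonal blocks $\md X_{GG}$. For $0\le\theta<1$ and
$\lambda\ge0$, set
\[
F(\md x,\md X)=\frac12\sum_{G\in\G}\norm{\md X_{GG}}_1-\frac\theta2\tr\md X
+\lambda\norm{\md x}_1 .
\]
The \emph{lifted exclusive group Lasso} is the problem
\begin{equation}\label{eq:sdp}
\underset{\md x,\,\md X}{\text{minimize}}\ F(\md x,\md X)
\quad\text{s.to}\quad
\begin{bmatrix}1&\md x^\T\\ \md x&\md X\end{bmatrix}\succeq0,\qquad
\tr(\md A\md X\md A^\T)-2\md y^\T\md A\md x+\norm{\md y}^2\le\varepsilon^2 .
\end{equation}
This is a semidefinite program. Its constraints can be rewritten as
\begin{equation}\label{eq:constraints}
\md X\succeq\md x\md x^\T,\qquad
\norm{\md y-\md A\md x}^2+\tr\bigl(\md A(\md X-\md x\md x^\T)\md A^\T\bigr)
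\le\varepsilon^2 .
\end{equation}
The pair $(\md x^*,\md X^*)$ with $\md X^*=\md x^*\md x^{*\T}$ is feasible. A
solution exists because $F\ge\frac{1-\theta}2\tr\md X$ on the feasible set.

On rank-one points the objective equals
\begin{equation}\label{eq:phi}
\Phi(\md x)=F(\md x,\md x\md x^\T)
=\tfrac12\Om^2(\md x)-\tfrac\theta2\norm{\md x}^2+\lambda\norm{\md x}_1 ,
\end{equation}
which is not convex when $\theta>0$ and some group has two or more elements.

\subsection{Other approaches to improving on the Lasso}

Lifting quadratic terms goes back to Shor \cite{Shor}, and the entrywise
$\ell_1$ norm of the lifted matrix is familiar from sparse principal component
analysis \cite{dAsp}. For $\theta=1$, the function \eqref{eq:phi} is, up to
scaling, the nonconvex penalty of Bayram and Bulek \cite{BB}. The idea of using
curvature supplied by the data to convexify a sparsity penalty appears in
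\cite{Sel}, and in semidefinite form in \cite{DCL,AG}. These works do not
establish a Gaussian recovery threshold below that of the Lasso. Procedures that
are not a single convex program, such as reweighted $\ell_1$ minimization, are
known to improve the threshold for suitable amplitude distributions \cite{KXAH}.

On the negative side, Traonmilin, Gribonval and Vaiter \cite{TGV} proved that
the $\ell_1$ norm is the best convex regularizer for plain sparsity under
criteria based on restricted isometries. They also optimized weighted $\ell_1$
norms for sparsity in levels. The result closest to our
Theorem~\ref{thm:barrier} is due to Celentano and Montanari \cite{CM}; see
\cite{TYR} for rotationally invariant designs. They bound the error of convex
penalized least squares from below, for permutation-invariant prior information
and under a bounded-width condition on the penalty. Theorem~\ref{thm:barrier}
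allows the penalty to use the partition and needs no width condition, although
it does not give the sharp value of the error.

\section{Properties of the lifted program}\label{sec:prop}

We first check that \eqref{eq:sdp} extends the exclusive group Lasso.

\begin{lemma}\label{lem:zero}
If $\theta=0$, the $\md x$-components of the solutions of \eqref{eq:sdp} are the
minimizers of $\frac12\Om^2(\md x)+\lambda\norm{\md x}_1$ subject to
$\norm{\md y-\md A\md x}\le\varepsilon$.
\end{lemma}
\begin{proof}
Let $(\md x,\md X)$ be feasible and $\md v=\sign(\md x)$. Then
$\norm{\md X_{GG}}_1\ge\md v_G^\T\md X_{GG}\md v_G\ge\norm{\md x_G}_1^2$. By
\eqref{eq:constraints}, replacing $\md X$ by $\md x\md x^\T$ therefore keeps
feasibility and does not increase $F$.
\end{proof}

Next we bound the growth of $F$ away from $(\md x^*,\md X^*)$. Let
\[
\omega_G=\lambda+\norm{\md x^*_G}_1,\qquad
\mathcal V=\{\md v\in[-1,1]^p:\md v_\J=\bsig_\J\}.
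\]
To each $\md v\in\mathcal V$ we associate a vector $\md u(\md v)$ and a block
diagonal matrix $\md W(\md v)\succeq0$, given by
\begin{equation}\label{eq:uW}
\md u(\md v)_G=\omega_G\md v_G-\theta\md x_G^*,\qquad
\md W(\md v)_{GG}=\md v_G\md v_G^\T+\diag(1-v_j^2)_{j\in G}.
\end{equation}

\begin{lemma}\label{lem:growth}
Let $\md X\succeq\md x\md x^\T$, $\md d=\md x-\md x^*$ and
$\md Z=\md X-\md x\md x^\T+\md d\md d^\T$. For all $\md v\in\mathcal V$ and
$\beta\in[0,1]$,
\begin{multline*}
F(\md x,\md X)-F(\md x^*,\md X^*)\ge
\md u\bigl((1-\beta)\md v+\beta\bsig\bigr)^\T\md d
+\beta\sum_{G\in\G}\omega_G\norm{\md d_{G\cap\Jc}}_1\\
+\tfrac12\tr\bigl[\bigl((1-\beta)\md W(\md v)-\theta\md I\bigr)\md Z\bigr].
\end{multline*}
\end{lemma}
\begin{proof}
The entries of $\md W(\md v)$ lie in $[-1,1]$. Hence
$F(\md x,\md X)\ge\frac12\tr[(\md W(\md v)-\theta\md I)\md X]
+\lambda\md v^\T\md x$, with equality at $(\md x^*,\md X^*)$. We have
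$\md X-\md X^*=\md x^*\md d^\T+\md d\md x^{*\T}+\md Z$ and
$\md W(\md v)_{GG}\md x_G^*=\norm{\md x_G^*}_1\md v_G$, so
\[
F(\md x,\md X)-F(\md x^*,\md X^*)\ge\md u(\md v)^\T\md d
+\tfrac12\tr[(\md W(\md v)-\theta\md I)\md Z].
\]
Let $\md v'\in\mathcal V$ equal $\sign(\md d)$ on $\Jc$. Average the last
inequality for $\md v$ and $\md v'$ with weights $1-\beta$ and $\beta$, and use
$\tr[\md W(\md v')\md Z]\ge0$.
\end{proof}

In the noiseless case, $\md d$ and the range of $\md Z$ lie in $\ker\md A$.
Recovery is thus certified by a vector $\md v$ such that $\md u(\md v)$ lies in
the row space of $\md A$ and $\md W(\md v)-\theta\md I$ is positive definite on
$\ker\md A$. Increasing $\theta$ shrinks $\md u(\md v)$ on the support and
leaves its range off the support unchanged, which makes the first requirement
easier. The price is the second requirement.

A dimension count shows why this price can be paid. Near the threshold, about
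$n$ entries of $\md v$ equal $\pm1$. The null space of $\md W(\md v)$ consists
of the vectors that are supported on these entries and orthogonal to $\md v_G$
in every group, so its dimension is about $n-K$. A random subspace of
codimension $n$ stays at a positive angle from such a space. The main difficulty
in the proof is that $\md v$ itself depends on $\md A$.

\section{Recovery below the Lasso threshold}\label{sec:rec}

We let the number of groups grow and make the following assumptions.
\begin{description}
\item[(A1)] The entries of $\md A$ are independent standard normal variables,
independent of $\md x^*$.
\item[(A2)] Each group has at most $m$ elements and meets both $\J$ and $\Jc$.
\item[(A3)] The weights satisfy $\max_G\omega_G\le\kappa\min_G\omega_G$.
\end{description}
Given (A2), assumption (A3) holds whenever the nonzero magnitudes lie in a fixed
compact subset of $(0,\infty)$, as assumed in \cite{GMB}. We write $c$ and $C$
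for positive constants that do not depend on $K$. An event holds \emph{with
overwhelming probability} (w.o.p.) if its probability is at least $1-Ce^{-cK}$.

Let $\gamma$ be a standard normal variable and define
\begin{equation}\label{eq:N}
N(\tau)=\sum_{G\in\G}\Biggl\{\sum_{i\in G\cap\J}
\bigl[1+\tau^2(\omega_G-\theta|x_i^*|)^2\bigr]
+|G\cap\Jc|\,\E(|\gamma|-\tau\omega_G)_+^2\Biggr\},\qquad
\Psi=\min_{\tau\ge0}N(\tau).
\end{equation}

\begin{theorem}\label{thm:sharp}
Assume (A1)--(A3) and
\begin{equation}\label{eq:theta}
0\le\theta\le\frac{(K/\Psi)^2}{64\,m\log m}.
\end{equation}
For every $\eta>0$ the following statements hold, with constants that depend
only on $m$, $\kappa$ and $\eta$.
\begin{enumerate}
\item[(i)] Let $n\ge\Psi+\eta K$. Then w.o.p., for all $\varepsilon\ge0$ and all
$\norm{\md w}\le\varepsilon$, every solution $(\hat{\md x},\hat{\md X})$ of
\eqref{eq:sdp} satisfies
\[
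\norm{\hat{\md x}-\md x^*}\le C\varepsilon/\sqrt p ,
\]
and for $\varepsilon=0$ the only solution is $(\md x^*,\md X^*)$.
\item[(ii)] Let $n\le\Psi-\eta K$ and $\varepsilon=0$. Then w.o.p.\
$(\md x^*,\md X^*)$ is not a solution.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:sharp}.
\end{proof}

Since $\Psi\le N(0)=p\le mK$, condition \eqref{eq:theta} holds for every signal
when $\theta\le1/(64m^3\log m)$. In case (i), thresholding $\hat{\md x}$ at half
the smallest nonzero magnitude of $\md x^*$ returns the signed support, provided
that $C\varepsilon/\sqrt p$ is below that level.

We now compare $\Psi$ with the Lasso threshold in the balanced case, where every
group has $m$ elements of which $s$ are active, $1\le s<m$. Put
\[
\Lambda(b)=s(1+b^2)+(m-s)\,\E(|\gamma|-b)_+^2,\qquad
\psi=\min_{b\ge0}\Lambda(b)=\Lambda(b_0).
\]
Here $b_0>0$, and $\psi K$ is the Donoho--Tanner threshold for $sK$-sparse
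vectors in $\R^{mK}$ \cite{ALMT}.

For $\theta=0$ we have $N(\tau)=\sum_G\Lambda(\tau\omega_G)\ge\psi K$. By
Lemma~\ref{lem:zero}, the threshold of the exclusive group Lasso is therefore
never below that of the Lasso. The two agree exactly when all the norms
$\norm{\md x^*_G}_1$ are equal, which is the situation simulated in \cite{GMB}.
A positive $\theta$ changes the picture.

\begin{corollary}\label{cor:gain}
Fix $1\le s<m$ and $0<a_0\le a_1$, and set
\[
\theta=\frac1{64\psi^2m\log m},\qquad
\lambda=\frac{ms(a_1-a_0)^2}{2\theta a_0},\qquad
\eta=\frac{\theta b_0^2sa_0}{4(\lambda+sa_0)}>0 .
\]
Under (A1), for every balanced $\md x^*$ with nonzero magnitudes in $[a_0,a_1]$,
the conclusion of Theorem~\ref{thm:sharp}(i) holds as soon as
$n\ge(\psi-\eta)K$.
\end{corollary}
\begin{proof}
Let $\bar a$ and $V$ be the empirical mean and variance of the numbers
$a_G=\norm{\md x_G^*}_1$, and take $\tau=b_0/(\lambda+\bar a)$. Since
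$\Lambda''\le2m$ and $\theta\norm{\md x^*_G}^2\le\omega_Ga_G$,
\begin{align*}
N(\tau)&=\sum_G\bigl[\Lambda(\tau\omega_G)
-\tau^2\theta\bigl(2\omega_Ga_G-\theta\norm{\md x_G^*}^2\bigr)\bigr]\\
&\le\sum_G\bigl[\psi+m\tau^2(a_G-\bar a)^2-\tau^2\theta\omega_Ga_G\bigr]
\le K\bigl[\psi-\tau^2\bigl(\theta\bar a(\lambda+\bar a)-mV\bigr)\bigr].
\end{align*}
Now $\bar a\ge sa_0$ and
$mV\le ms^2(a_1-a_0)^2/4=\theta\lambda sa_0/2\le\theta\bar a(\lambda+\bar a)/2$.
Hence $\Psi\le(\psi-2\eta)K$. In particular \eqref{eq:theta} holds, and
Theorem~\ref{thm:sharp} applies with $\kappa=a_1/a_0$.
\end{proof}

Condition \eqref{eq:theta} is conservative. Theorem~\ref{thm:sharp}(i) is
deduced from the following criterion, which can accommodate much larger values
of $\theta$. Choose $\tau,t>0$ and functions $\phi_G:\R\to[-1,1]$. For a
standard normal vector $\bxi\in\R^p$, define $\md v\in\mathcal V$ by
$v_j=\phi_G(\xi_j)$ for $j\in G\cap\Jc$, and put
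\begin{equation}\label{eq:hR}
\md h=\bxi-\tau\md u(\md v),\qquad
\md R=(1+t\theta)\bigl(\md I+t\md W(\md v)\bigr)^{-1},\qquad
N=\E\norm{\md h}^2,\qquad
D=\sum_{j=1}^p\E\Bigl(\frac{\partial h_j}{\partial\xi_j}\Bigr)^2 .
\end{equation}

\begin{theorem}\label{thm:crit}
Assume (A1)--(A2) and $0\le\theta<1$. Suppose that $t$ and all the products
$\tau\omega_G$ lie in $[1/L,L]$, that each $\phi_G$ is $L$-Lipschitz, and that
for some $\eta>0$
\begin{equation}\label{eq:crit}
\max\bigl\{D,\ \E\tr\md R,\ \E\,\md h^\T\md R\md h\bigr\}+\eta K
\le N\le p-\eta K .
\end{equation}
Then the conclusion of Theorem~\ref{thm:sharp}(i) holds for $n\ge N+\eta K$,
with constants that depend only on $m$, $L$ and $\eta$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:crit}.
\end{proof}

All the quantities in \eqref{eq:crit} are sums of Gaussian integrals of
dimension at most $m$. The bound on $D$ allows us to construct the certificate.
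The bound on $\E\tr\md R$ would give positivity on $\ker\md A$ if the
certificate were independent of $\md A$. The bound on $\E\,\md h^\T\md R\md h$
accounts for the dependence.

\section{The limit of convex penalties}\label{sec:barrier}

One might hope to obtain the gain of Corollary~\ref{cor:gain} from a better
norm. We show that this is impossible for the following random signals.
\begin{description}
\item[(A4)] Every group has $m$ elements. Independently in each group, the
support is a uniformly random $s$-subset, the signs are independent and uniform,
and the magnitudes are independent with a density $\pi$ on
$[a_0,a_1]\subset(0,\infty)$.
\end{description}

\begin{theorem}\label{thm:barrier}
Assume (A1) and (A4), and let $n\le(\psi-\eta)K$ with $\eta>0$. Let
$f:\R^p\to\R\cup\{+\infty\}$ be any deterministic, lower semicontinuous convex
function. Then w.o.p., for every $\md z$ with
$\norm{\md z-\md x^*}\le c\sqrt K$ there is a vector $\md z'\ne\md z$ such that
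\[
\md A\md z'=\md A\md z\qquad\text{and}\qquad f(\md z')\le f(\md z).
\]
The constants depend only on $m$, $s$, $\pi$ and $\eta$, and not on $f$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:barrier}.
\end{proof}

On this event, a unique minimizer of $\ell(\md A\md z,\md y)+\mu f(\md z)$ must
be farther than $c\sqrt K$ from $\md x^*$, whose norm is of order $\sqrt K$.
This holds simultaneously for all loss functions $\ell$, all $\mu>0$ and all
noise vectors.

Corollary~\ref{cor:gain} applies to every signal generated by (A4). Hence there
is a range of $n$, of length proportional to $K$, in which \eqref{eq:sdp}
recovers $\md x^*$ exactly while each convex penalty incurs a constant relative
error. It follows that the data constraint on $\md X$ is essential. If it were
replaced by $\norm{\md y-\md A\md x}\le\varepsilon$, minimizing over $\md X$
would leave a convex penalty in $\md x$ that does not depend on $\md A$.

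\section{Numerical results}\label{sec:num}

We evaluate Theorem~\ref{thm:crit} for exclusive pairs, that is, $m=2$ and
$s=1$. In this case $b_0\approx0.436$ and $\psi\approx1.663$. As before,
$\bar a$ and $V$ are the empirical mean and variance of the nonzero magnitudes.

\begin{proposition}\label{prop:pairs}
Let $m=2$, $\theta=0.32$ and $\lambda=0$. Assume (A1)--(A3) and
$V\le\bar a^2/4$. Then the conclusion of Theorem~\ref{thm:sharp}(i) holds for
$n\ge(1.53+0.48\,V/\bar a^2)K$.
\end{proposition}
\begin{proof}
Let $\clip$ be the projection onto $[-1,1]$. Take $\phi_G=\clip$, $t=1.5$ and
$\tau=0.7/\bar a$. The numbers $b=\tau\omega_G$ then have mean $0.7$ and
variance $z=0.49V/\bar a^2$. By symmetry, consider a group whose first entry is
active and positive. With $v=\clip(\xi_2)$ and $U=1/(1-0.36v^2)$,
\[
\md h_G=\begin{bmatrix}\xi_1-0.68b\\ \xi_2-bv\end{bmatrix},\qquad
\md R_{GG}=0.592\,U\begin{bmatrix}1&-0.6v\\-0.6v&1\end{bmatrix}.
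\]
Let $P=\Pr(|\gamma|<1)\approx0.68269$ and $\rho=(2\pi e)^{-1/2}\approx0.24197$.
Integration by parts gives
\[
\E\xi_2v=P,\qquad \E v^2=1-2\rho\approx0.51606,\qquad
\E v^4=1+2P-8\rho\approx0.42961 .
\]
To four decimals, $N/K=1.5237+0.9785z$ and $D/K=1.3788+0.6827z$. From
$U\le1+0.36v^2+0.2025v^4$ we get $\E U\le1.2728$, and so
$\E\tr\md R\le1.507K$.

Finally, $\E\,\md h_G^\T\md R_{GG}\md h_G$ is a quadratic polynomial in $b$. Its
leading coefficient is $0.592\,\E[U(0.4624+0.184v^2)]\le0.49$. At $b=0.7$, write
$r=\xi_2-0.7v$, so that $vr\ge0$, $\E r^2\le0.2972$ and $\E vr\le0.3215$. As
$U\le1.5625$, the value of the polynomial there is
\[
0.592\,\E\bigl[U(1+0.476^2+r^2+0.5712\,vr)\bigr]\le1.37 .
\]
Thus $\E\,\md h^\T\md R\md h\le(1.37+0.49z)K$, and \eqref{eq:crit} holds with
$\eta=0.005$.
\end{proof}

For magnitudes uniform on $[1,2]$, the ratio $V/\bar a^2$ concentrates at
$1/27$. The lifted program then succeeds with $1.55K$ measurements, while by
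Theorem~\ref{thm:barrier} every convex penalty fails with $1.66K$. For
comparison, $K$ measurements are needed even when the support is known.

\section{Conclusions}\label{sec:conc}

Exclusive group sparsity does lower the number of Gaussian measurements needed
by convex optimization, but for continuous amplitudes the gain cannot be
obtained by designing a penalty. It is obtained by lifting the exclusive norm
and imposing the measurements on the second moments. The results have clear
limits. The groups have bounded size, the guaranteed saving shrinks quickly as
that size grows, and the lifted program is more expensive to solve than the
Lasso. The exact threshold for values of $\theta$ beyond \eqref{eq:theta}
remains open.

\appendix

\section{General results}\label{app:general}

We use the following standard facts \cite{Ver}. The norm of a standard normal
vector in $\R^n$ has subgaussian deviations from $\sqrt n$. The extreme singular
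values of an $n\times p$ standard normal matrix, $n\le p$, lie in
$[\sqrt p-\sqrt n-z,\sqrt p+\sqrt n+z]$ with probability at least
$1-2e^{-z^2/2}$. By Bernstein's inequality, a sum over the groups of independent,
uniformly subexponential variables is w.o.p.\ within $\nu K$ of its mean, for
every fixed $\nu>0$.

We write $o(K)$ for a random quantity whose size is w.o.p.\ at most $\nu K$ for
every fixed $\nu>0$, and we define $o(\sqrt K)$ likewise. We may assume that $K$
is large, since small $K$ is covered by the constant $C$.

The next lemma consists of two cases of Gordon's min--max comparison \cite{Gor},
in the form given in \cite{TOH}. The second case uses the fact that a compact
convex set contains a centered ball of radius $b$ when its support function is
at least $b$ on the unit sphere.

\begin{lemma}[Gordon]\label{lem:gordon}
Let $\mathcal T\subset\R^p$ be compact. Let $\md A\in\R^{n\times p}$,
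$\md g\in\R^n$ and $\bxi\in\R^p$ have independent standard normal entries, and
let $b>0$. Then
\begin{equation}\label{eq:gordon1}
\Pr\Bigl(\min_{\md d\in\mathcal T}\norm{\md A\md d}<b\Bigr)\le
2\Pr\Bigl(\min_{\md d\in\mathcal T}
\bigl[\norm{\md g}\norm{\md d}-\bxi^\T\md d\bigr]\le b\Bigr).
\end{equation}
If $\mathcal T$ is also convex and $B$ is the unit ball of $\R^n$, then
\begin{equation}\label{eq:gordon2}
\Pr\bigl(bB\not\subset\md A\mathcal T\bigr)\le
2\Pr\Bigl(\max_{\md d\in\mathcal T}
\bigl[\bxi^\T\md d-\norm{\md g}\norm{\md d}\bigr]\le b\Bigr).
\end{equation}
\end{lemma}

We also need an adaptive version of the Bartlett decomposition.

\begin{lemma}\label{lem:bartlett}
Let $T<\min\{n,p\}$. Let $\bxi^1,\dots,\bxi^T\in\R^p$ and
$\widetilde{\md A}\in\R^{(n-T)\times p}$ be standard normal, and let $\chi_r$ be
chi-distributed with $n-r+1$ degrees of freedom, all independent. Let
$\md e_1,\dots,\md e_T$ be orthonormal, with $\md e_r$ a measurable function of
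$\bxi^1,\dots,\bxi^{r-1}$, and set $\md P_r=\md I-\sum_{i\le r}\md e_i\md e_i^\T$.
Let $\md A'$ consist of the rows
\[
\md a_r=\md P_r\bxi^r-\chi_r\md e_r,\qquad r=1,\dots,T,
\]
followed by the rows of $\widetilde{\md A}\md P_T$. Then $\md A'^\T\md A'$ has
the same law as $\md A^\T\md A$, where $\md A$ is an $n\times p$ standard normal
matrix.
\end{lemma}
\begin{proof}
We use induction on $T$, the case $T=0$ being trivial. Consider the matrix
obtained after $T-1$ steps, and let $\md B\md P_{T-1}$ be its lower block.
Condition on $\bxi^r$ and $\chi_r$ for $r<T$, which fixes $\md e_T$. In
\[
\md B\md P_{T-1}=(\md B\md e_T)\md e_T^\T+\md B\md P_T
\]
the two terms are independent. Multiply the block on the left by an orthogonal
matrix that depends only on $\md B\md e_T$ and maps this vector to a negative
multiple of the first basis vector. The Gram matrix is unchanged, and the second
term keeps its law and its independence. The first row now has the law of
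$\md a_T$. The other rows are independent of it and have the law of
$\widetilde{\md A}\md P_T$.
\end{proof}

\section{Proof of Theorem \ref{thm:crit}}\label{app:crit}

The construction below is a martingale form of Bolthausen's iterative
conditioning \cite{Bolt}. Related iterations were used to build approximate
$\ell_1$ certificates in \cite{BLM}, and the idea of applying a Gaussian
comparison after such conditioning is due to Celentano \cite{Cel}. The last step
is an inexact certificate argument in the style of \cite{CP}.

\subsection{Preliminary reductions}

For a small $\beta>0$, redefine
\[
\md u=\tau\md u\bigl((1-\beta)\md v+\beta\bsig\bigr),\quad
\md h=\bxi-\md u,\quad
\md Q=(1-\beta)\md W(\md v)-\theta\md I,\quad
\md R=\Bigl(\md I+\frac{t}{1+t\theta}\md Q\Bigr)^{-1},
\]
and redefine $N$ and $D$ accordingly. For $\beta=0$ these are the objects in
\eqref{eq:hR}. We always have $0\prec\md R\preceq(1+L)\md I$, and the four
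expectations in \eqref{eq:crit} change by at most $C\beta K$. We can therefore
fix $\beta=\beta(m,L,\eta)$ so that
\begin{equation}\label{eq:crit2}
\max\{D,\E\tr\md R,\E\,\md h^\T\md R\md h\}\le N-\eta K/2,\qquad
N\le p-\eta K/2,\qquad N\le n .
\end{equation}
Let $\md A_0$ consist of the first $n_0=\lceil N\rceil$ rows of $\md A$. We will
show that, for any sufficiently small fixed $\delta>0$, w.o.p.\ there is a
$\md v\in\mathcal V$ whose associated $\md u$ and $\md Q$ satisfy, for all
$\md z\in\ker\md A_0$,
\begin{align}
\norm{\md z_{\Jc}}_1&\ge c_0\sqrt p\,\norm{\md z},\label{eq:spread}\\
|\md u^\T\md z|&\le3\delta\sqrt p\,\norm{\md z},\label{eq:first}\\
\md z^\T\md Q\md z&\ge c_0\norm{\md z}^2.\label{eq:second}
\end{align}
Here $c_0>0$ does not depend on $\delta$. This event depends only on
$\md A_0^\T\md A_0$, so we may generate $\md A_0$ by Lemma~\ref{lem:bartlett}.

We begin with \eqref{eq:spread}. Let $\mathcal S_b$ denote soft thresholding at
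level $b$. A unit vector with $\norm{\md z_{\Jc}}_1\le c_0\sqrt p$ satisfies
\[
\bxi^\T\md z\le\norm{\bxi_\J}+\norm{\mathcal S_b(\bxi)}+bc_0\sqrt p .
\]
Since $D\ge|\J|$, we have $n_0\ge|\J|+\eta K/2$. Taking $b$ large and then $c_0$
small, the right-hand side is w.o.p.\ at most $\sqrt{n_0}-c\sqrt K$. Now
\eqref{eq:gordon1} gives \eqref{eq:spread}.

\subsection{Construction of the certificate}

Let $\Gamma(q)=\E\,\md h(\bxi)^\T\md h(\bxi')$, where $\bxi$ and $\bxi'$ are
jointly normal standard vectors with cross-covariance $q\md I$. By the Hermite
expansion, $\Gamma$ is a power series with nonnegative coefficients,
$\Gamma(1)=N$ and $\Gamma'(1)=D$. By \eqref{eq:crit2}, $D\le(1-\eta')N$ with
$\eta'=\eta/(2m)$.

Define $q_0=0$ and $q_r=\Gamma(q_{r-1})/N$. Then
$0\le1-q_r\le(1-\eta')(1-q_{r-1})$. Let $T$ be the first index with
$1-q_T\le\delta^2$, and set $\alpha_r=\sqrt{q_r-q_{r-1}}$. The number $T$ is
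bounded in terms of $\eta'$ and $\delta$, and $\alpha_r^2\ge\eta'\delta^2$ for
$r\le T$.

Take independent standard normal vectors $\bxi^1,\dots,\bxi^{T+1}$. From now on,
$\md v,\md u,\md h,\md Q$ and $\md R$ are evaluated at the standard normal
vector
\[
\bxi=\sum_{r=1}^T\alpha_r\bxi^r+\sqrt{1-q_T}\,\bxi^{T+1}.
\]
Let $\md h_r=\E[\md h\mid\bxi^1,\dots,\bxi^r]$ for $r\ge0$, and
$\md h_{-1}=\md 0$. Since $\E\norm{\md h_{r-1}}^2=\Gamma(q_{r-1})=Nq_r$, the
normalized martingale increments
\[
\frac{\md h_{r-1}-\md h_{r-2}}{\alpha_r\sqrt N},\qquad r=1,\dots,T,
\]
have expected Gram matrix $\md I$. By Bernstein's inequality, their Gram matrix
is w.o.p.\ within any fixed distance of $\md I$. Let $\md e_1,\dots,\md e_T$ be
their Gram--Schmidt orthonormalization, with any fixed measurable convention in
degenerate cases. Then $\md e_r$ depends only on $\bxi^1,\dots,\bxi^{r-1}$, and
\[
\md h_{r-1}-\md h_{r-2}=\alpha_r\sqrt N\,\md e_r+o(\sqrt K).
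\]

Generate $\md A_0$ by Lemma~\ref{lem:bartlett} with these vectors. For $i\le r$
the variable $\md e_i^\T\bxi^r$ is standard normal, so
\begin{equation}\label{eq:rows}
\md a_r=\bxi^r-\sqrt N\,\md e_r+o(\sqrt K).
\end{equation}
Consequently
\[
\md u-\sum_{r=1}^T\alpha_r\md a_r
=\sqrt{1-q_T}\,\bxi^{T+1}-(\md h-\md h_{T-1})+o(\sqrt K).
\]
Since $\E\norm{\md h-\md h_{T-1}}^2=N(1-q_T)\le\delta^2p$, the right-hand side
has norm at most $3\delta\sqrt p$ w.o.p. This proves \eqref{eq:first} for every
$\md z$ orthogonal to $\md a_1,\dots,\md a_T$.

\subsection{Positivity on the null space}

Let $\bxi^0$ be a further independent standard normal vector, put $\alpha_0=0$,
and define
\[
\bzeta^r=\bxi^r-\alpha_r\md u=\alpha_r\md h+(\bxi^r-\alpha_r\bxi),
\qquad r=0,\dots,T.
\]
The vectors $\bxi^r-\alpha_r\bxi$ are jointly independent of $\bxi$, and their
cross-covariances are $(\mathbf 1_{r=i}-\alpha_r\alpha_i)\md I$. Therefore
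\[
\E\,(\bzeta^r)^\T\md R\bzeta^i=\alpha_r\alpha_i\,\E\,\md h^\T\md R\md h
+(\mathbf 1_{r=i}-\alpha_r\alpha_i)\,\E\tr\md R .
\]
As $\sum_r\alpha_r^2\le1$, this matrix is at most $(N-\eta K/2)\md I$ by
\eqref{eq:crit2}. By Bernstein's inequality, the Gram matrix of the vectors
$\md R^{1/2}\bzeta^r$ is w.o.p.\ at most $(N-\eta K/3)\md I$. Equivalently,
\begin{equation}\label{eq:bessel}
\sum_{r=0}^T(\md z^\T\bzeta^r)^2\le(N-\eta K/3)\,\md z^\T\md R^{-1}\md z
\qquad\text{for all }\md z\in\R^p .
\end{equation}

Consider the compact set
\[
\mathcal B=\bigl\{\md z:\ \norm{\md z}=1,\ \
\md a_r^\T\md z=0\ \text{for }r\le T,\ \
\md z^\T\md R^{-1}\md z\le1+\eta/(12m)\bigr\},
\]
which is independent of $\widetilde{\md A}$ and of $\bxi^0$. Let
$\md z\in\mathcal B$. By \eqref{eq:rows} and \eqref{eq:first}, the vectors
$(\md z^\T\bzeta^r)_{r=1}^T$ and $(\sqrt N\md z^\T\md e_r)_{r=1}^T$ are at
distance at most $4\delta\sqrt p$, w.o.p.\ and uniformly in $\md z$. Hence
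\[
\sum_{r=1}^T(\md z^\T\bzeta^r)^2\ge N\bigl(1-\norm{\md P_T\md z}^2\bigr)
-8\delta p .
\]
The right-hand side of \eqref{eq:bessel} is at most $N-\eta K/4$. If
$\delta\le\eta/(64m)$, we conclude that
\[
(\md z^\T\bxi^0)^2\le N\norm{\md P_T\md z}^2-\frac{\eta K}8,
\qquad\text{so}\qquad
\sqrt N\,\norm{\md P_T\md z}-|\md z^\T\bxi^0|\ge\frac{\eta K}{16\sqrt N}.
\]
Moreover, $\md P_T\bxi^0=\bxi^0+o(\sqrt K)$, and a standard normal vector in
$\R^{n_0-T}$ has norm $\sqrt N+o(\sqrt K)$. Apply \eqref{eq:gordon1} to
$\widetilde{\md A}$ and $\mathcal T=\md P_T\mathcal B$, conditionally on
$\bxi^1,\dots,\bxi^{T+1}$ and the $\chi_r$. It shows that w.o.p.\
$\widetilde{\md A}\md P_T\md z\ne\md 0$ for all $\md z\in\mathcal B$.

Thus $\mathcal B$ does not meet $\ker\md A_0$. Every unit vector in
$\ker\md A_0$ then satisfies $\md z^\T\md R^{-1}\md z>1+\eta/(12m)$, which gives
$\md z^\T\md Q\md z\ge\eta/(12mL)$. This is \eqref{eq:second}.

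\subsection{Error bound}

By \eqref{eq:crit2}, the smallest singular value of $\md A_0$ is w.o.p.\ at
least $c\sqrt p$. Split any vector as $\md z=\md z_0+\md z_1$, with
$\md z_0\in\ker\md A_0$ and $\md z_1$ in the row space. Then
$\norm{\md z_1}\le C\norm{\md A_0\md z}/\sqrt p$. The operator norm of $\md Q$
is at most $m$, so \eqref{eq:second} gives
$\md z^\T\md Q\md z\ge\frac{c_0}2\norm{\md z_0}^2-C\norm{\md z_1}^2$. It follows
that
\[
\md Q\succeq c\,\md I-C\md A_0^\T\md A_0/p .
\]
Fix $\delta$ so that also $3\delta\le\beta c_0/(2L)$. Since
$\norm{\md u}\le L\sqrt p$, the same splitting together with \eqref{eq:spread}
and \eqref{eq:first} gives
\[
\md u^\T\md z+\frac\beta L\norm{\md z_{\Jc}}_1
\ge c\sqrt p\,\norm{\md z}-C\norm{\md A_0\md z}
\qquad\text{for all }\md z\in\R^p .
\]

Let $(\md x,\md X)$ solve \eqref{eq:sdp}, and let $\md d$ and $\md Z$ be as in
Lemma~\ref{lem:growth}. By \eqref{eq:constraints},
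$\norm{\md A_0\md d}\le2\varepsilon$ and
$\tr(\md A_0\md Z\md A_0^\T)\le5\varepsilon^2$. Multiply the inequality of
Lemma~\ref{lem:growth} by $\tau$. Its left-hand side is nonpositive, so the last
two displays give
\[
\sqrt p\,\norm{\md d}+\tau\tr\md Z\le C\varepsilon+C\tau\varepsilon^2/p .
\]
Since $\tr\md Z\ge\norm{\md d}^2$, either $\sqrt p\norm{\md d}\le C\varepsilon$
or $\norm{\md d}^2\le C\varepsilon^2/p$. The error bound follows in both cases.
If $\varepsilon=0$, then $\md d=\md 0$ and $\md Z=\md 0$, so
$\md X=\md X^*$. \qed

\section{Proof of Theorem \ref{thm:sharp}}\label{app:sharp}

\subsection{Choice of the parameters}

Since $\Psi\ge K$, condition \eqref{eq:theta} implies $\theta\le1/2$. Let
$\omega=\min_G\omega_G$ and
$S=\sum_G\sum_{i\in G\cap\J}(\omega_G-\theta|x_i^*|)^2$. Then
$K\omega^2/4\le S\le p\kappa^2\omega^2$ and
$2S\le N''(\tau)\le2p\kappa^2\omega^2$. The minimizer $\tau_*$ of $N(\tau)$
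satisfies
\[
\tau_*S=\sum_G|G\cap\Jc|\,\omega_G\,\E(|\gamma|-\tau_*\omega_G)_+ .
\]
From $\tau_*^2S\le\Psi\le p$ we get $\tau_*\omega\le C$. The displayed equation
then gives $\tau_*\omega\ge c$. Strong convexity yields
$\Psi\le N(0)-\tau_*^2S\le p-cK$.

In \eqref{eq:hR}, take $\phi_G(\xi)=\clip(\xi/(\tau\omega_G))$. Then
$h_j=\mathcal S_{\tau\omega_G}(\xi_j)$ for $j\in G\cap\Jc$, and $N=N(\tau)$.
Let $k_G\ge1$ be the number of $j\in G$ with $|v_j|=1$. Gaussian integration by
parts and differentiation of \eqref{eq:N} give
\begin{equation}\label{eq:stein}
D=\sum_G\E k_G=\E\,\bxi^\T\md h,\qquad
N-D=-\tau\,\E\,\md u(\md v)^\T\md h=\tfrac12\tau N'(\tau).
\end{equation}

\subsection{Success above the threshold}

Take $\tau=(1+\nu)\tau_*$ with a small constant $\nu>0$. By the above,
$N\le\Psi+C\nu^2K$ and $D\le N-c\nu K$. We choose $\nu$ so that
$N\le\min\{\Psi+\eta K/2,\ 1.2\Psi,\ p-cK\}$.

Set $t=16m\log m$ and
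\[
\rho_j=\frac1{1+t(1-v_j^2)},\qquad
\varsigma_G=\sum_{j\in G:\,|v_j|<1}\rho_j,\qquad
Y_G=\frac1t+k_G+\varsigma_G .
\]
The vector $\md h$ vanishes where $|v_j|<1$, and $\rho_j=1$ elsewhere. The
Sherman--Morrison formula applied to \eqref{eq:uW} therefore gives
\begin{align*}
\tr(\md I+t\md W_{GG})^{-1}
&=\sum_{j\in G}\rho_j-\frac{\sum_{j\in G}\rho_j^2v_j^2}
{1/t+\sum_{j\in G}\rho_jv_j^2}
\le k_G+\varsigma_G-\frac{k_G}{Y_G}\le k_G-1+2\varsigma_G+\frac1t,\\
\md h_G^\T(\md I+t\md W_{GG})^{-1}\md h_G
&\le\norm{\md h_G}^2-\frac{(\md v_G^\T\md h_G)^2}{Y_G}.
\end{align*}

Conditionally on $|v_j|<1$, the variable $|v_j|$ has a decreasing density on
$[0,1]$, while $\rho_j$ increases with $|v_j|$. Hence
\[
\E\varsigma_G\le(m-1)\int_0^1\frac{dv}{1+t(1-v)}=(m-1)\frac{\log(1+t)}t .
\]
It follows that $2\E\varsigma_G+1/t\le1/2$. This is checked directly for $m=2$,
and it follows from $1+t\le m^4$ for $m\ge3$. Since $K\le D\le N$,
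\[
\E\tr(\md I+t\md W)^{-1}\le D-\frac K2\le N-\frac{K^2}{2N}.
\]

Given $\bxi_{\Jc}$, the number $Y_G$ is fixed and $\md v_G^\T\md h_G$ has
variance $|G\cap\J|\ge1$. Also $\sum_G\E Y_G\le D+K/2\le2N$. By Jensen's
inequality,
\[
\E\,\md h^\T(\md I+t\md W)^{-1}\md h\le N-\sum_G\E\frac1{Y_G}
\le N-\frac{K^2}{2N}.
\]

Finally, \eqref{eq:theta} gives $t\theta\le K^2/(4\Psi^2)\le0.36K^2/N^2$. Both
$\E\tr\md R$ and $\E\,\md h^\T\md R\md h$ are therefore at most
\[
(1+t\theta)\Bigl(N-\frac{K^2}{2N}\Bigr)\le N-0.14\frac{K^2}N
\le N-0.14\frac Km .
\]
Thus \eqref{eq:crit} holds with some positive constant, which we may take at
most $\eta/2$, in place of $\eta$. Theorem~\ref{thm:crit} proves (i).

\subsection{Failure below the threshold}

Now take $\tau=\tau_*$. The directional derivative of \eqref{eq:phi} at
$\md x^*$ is the convex function
$\Phi'(\md d)=\max_{\md v\in\mathcal V}\md u(\md v)^\T\md d$. For $\md d=\md h$
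the maximum is attained at the vector $\md v$ chosen above. By \eqref{eq:stein},
\[
\E\norm{\md h}^2=\E\,\bxi^\T\md h=\Psi,\qquad \E\,\Phi'(\md h)=0 .
\]
Let $\md d=\md h-\nu\bsig$ with a small constant $\nu>0$. Then
$\tau\Phi'(\md d)\le\tau\Phi'(\md h)-2c\nu K$. By Bernstein's inequality,
$\md d$ belongs w.o.p.\ to the deterministic compact convex set
\[
\mathcal T=\{\md z:\norm{\md z}\le2\sqrt p,\ \tau\Phi'(\md z)\le-c\nu K\}.
\]
If $\nu$ is small enough, then also w.o.p.
\[
\bxi^\T\md d-\norm{\md g}\norm{\md d}\ge\Psi-\sqrt{n\Psi}-C\nu K
\ge\eta K/2-C\nu K>\eta K/4 .
\]
By \eqref{eq:gordon2}, w.o.p.\ there is a $\md z\in\mathcal T\cap\ker\md A$.
Moving slightly from $\md x^*$ along $\md z$ gives a vector $\md x$ with
$\md A\md x=\md y$ and $\Phi(\md x)<\Phi(\md x^*)$. The feasible pair
$(\md x,\md x\md x^\T)$ then has a smaller objective than $(\md x^*,\md X^*)$,
which proves (ii). \qed

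\section{Proof of Theorem \ref{thm:barrier}}\label{app:barrier}

We first show that the direction which defeats the Lasso is, approximately, the
mean displacement of a random move that preserves the law of the signal. Any
convex set that captures a non-negligible part of this law must then nearly
contain the displaced point.

\subsection{A move that preserves the signal distribution}

Consider a single group, with signal $\md x$, support $J$ and signs $\sigma_i$.
Let $\bxi\in\R^m$ be an independent standard normal vector. Define
\[
h_i^0=\xi_i-b_0\sigma_i\quad(i\in J),\qquad
h_j^0=\mathcal S_{b_0}(\xi_j)\quad(j\notin J).
\]
The equation $\Lambda'(b_0)=0$ reads $sb_0=(m-s)\E(|\gamma|-b_0)_+$. It implies
$\E\norm{\md h^0}^2=\E\,\bxi^\T\md h^0=\psi$.

\begin{lemma}\label{lem:move}
For every $\nu>0$ there are $\delta>0$ and a random vector $\md x'$, with the
same law as $\md x$, such that
$\md h=\delta^{-1}(\E[\md x'\mid\md x,\bxi]-\md x)$ satisfies
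$\E\norm{\md h-\md h^0}^2\le\nu$.
\end{lemma}
\begin{proof}
Fix a large $M$. For $j\notin J$ let $r_j=\min\{(|\xi_j|-b_0)_+,M\}$. For
$i\in J$, the variable
\[
\sigma_i\xi_i-b_0+\frac1s\sum_{j\notin J}(|\xi_j|-b_0)_+
\]
has mean zero given $\md x$. Truncate it to $[-M,M]$ and subtract the mean, to
obtain $z_i$ with $|z_i|\le2M$. We produce $\md x'$ by one of two moves, chosen
by a fair coin.

The first move relocates at most one entry. For each $i\in J$ and $j\notin J$,
with probability $2\delta r_j/(s|x_i|)$, it sets $x_i'=0$ and
$x_j'=|x_i|\sign(\xi_j)$. For small $\delta$ these probabilities sum to at most
one. After averaging over $\bxi$, each transition has the same probability as
its reverse. Given the set of magnitudes, $\md x$ is uniform over its signed
arrangements, so the move preserves its law. The mean displacement given
$(\md x,\bxi)$ is $2\delta r_j\sign(\xi_j)$ at $j\notin J$ and
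$-2\delta\sigma_i\sum_jr_j/s$ at $i\in J$.

The second move picks $i\in J$ uniformly and draws a sign $\epsilon$ with
conditional mean $z_i/(2M)$. It proposes to change the magnitude $a=|x_i|$ to
$a'=a+4sM\delta\epsilon$, and accepts with probability
$\min\{1,\pi(a')/\pi(a)\}$. Given $\md x$ and $i$ only, $\epsilon$ is a fair
sign. This is therefore a Metropolis step, and it preserves the law of $\md x$.
If every proposal were accepted, the mean displacement at $i$ would be
$2\delta\sigma_iz_i$. The true mean differs from this by at most $4M\delta$
times the conditional probability of rejection. That probability tends to zero
in mean as $\delta\to0$, because translation is continuous in $L^1(\R)$.

Thus, as $\delta\to0$, the vector $\md h$ converges in $L^2$ to the vector with
entries $r_j\sign(\xi_j)$ and $\sigma_i(z_i-\sum_jr_j/s)$. As $M\to\infty$, the
latter converges to $\md h^0$ in $L^2$.
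\end{proof}

Apply the lemma independently in every group, with $\nu$ small in terms of $m$
and $\eta$. This gives $\md x'\in\R^p$, distributed as $\md x^*$, with
$\E[\md x'\mid\md x^*,\bxi]=\md x^*+\delta\md h$. The blocks $\md h_G$ are
independent and bounded. Let $\md g\in\R^{n+1}$ be an independent standard
normal vector. Since $n\le(\psi-\eta)K$, Bernstein's inequality shows that
w.o.p.
\begin{equation}\label{eq:margin}
\bxi^\T(\delta\md h)-\norm{\md g}\norm{\delta\md h}\ge3c_1K
\end{equation}
for a constant $c_1>0$.

\subsection{Sublevel sets of the penalty}

Let $\epsilon\in(0,1)$ be a small constant, and define
\[
\tilde f(\md x)=\min\{f(\md z):\norm{\md z-\md x}\le\epsilon\sqrt K\}.
\]
Choose a quantile $l\in\R\cup\{+\infty\}$ such that
\[
\Pr\bigl(\tilde f(\md x^*)<l\bigr)\le e^{-\epsilon K}
\le\Pr\bigl(\tilde f(\md x^*)\le l\bigr).
\]
The set $\mathcal K=\{\md z:f(\md z)\le l,\ \norm{\md z}\le a_1\sqrt p+\sqrt K\}$
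is deterministic, compact and convex. The set $\mathcal E$ of signals within
distance $\epsilon\sqrt K$ of $\mathcal K$ has probability at least
$e^{-\epsilon K}$.

Let $H$ be the least number of groups of $\md x'$ that must be changed to reach
$\mathcal E$. By the bounded differences inequality \cite{McD}, a deviation of
$H$ from its mean by $z$ in a given direction has probability at most
$e^{-2z^2/K}$. Since $\Pr(H=0)\ge e^{-\epsilon K}$, we get
$\E H\le K\sqrt{\epsilon/2}$, and then $H\le K\sqrt{2\epsilon}$ w.o.p. Hence
w.o.p.\ $\dist(\md x',\mathcal K)\le C\epsilon^{1/4}\sqrt K$, where $C$ depends
only on $m$ and $a_1$. This distance never exceeds $C\sqrt K$. By convexity of
the distance and Markov's inequality, w.o.p.
\[
\dist(\md x^*+\delta\md h,\mathcal K)
\le\E[\dist(\md x',\mathcal K)\mid\md x^*,\bxi]\le2C\epsilon^{1/4}\sqrt K .
\]
Since $\norm{\bxi}+\norm{\md g}\le4\sqrt p$ w.o.p., inequality \eqref{eq:margin}
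gives, for small $\epsilon$ and w.o.p.,
\[
\max_{\md d\in\mathcal K-\md x^*}
\bigl[\bxi^\T\md d-\norm{\md g}\norm{\md d}\bigr]\ge2c_1K .
\]

Append an independent standard normal row to $\md A$ and call the result
$\md A^+$. By \eqref{eq:gordon2}, applied conditionally on $\md x^*$, the set
$\md A^+\mathcal K$ contains w.o.p.\ the ball of radius $c_1K$ centered at
$\md A^+\md x^*$. Also w.o.p., the operator norm of $\md A^+$ is at most
$3\sqrt p$ and $\tilde f(\md x^*)\ge l$.

Assume these events, take $\epsilon<c_1/(3\sqrt m)$, and let
$\norm{\md z-\md x^*}\le\epsilon\sqrt K$. Then $\md A^+\md z$ is an interior
point of $\md A^+\mathcal K$. So there is a $\md z'\in\mathcal K$ such that
$\md A^+\md z'$ and $\md A^+\md z$ differ exactly in the last coordinate. This
vector satisfies $\md z'\ne\md z$, $\md A\md z'=\md A\md z$ and
\[
f(\md z')\le l\le\tilde f(\md x^*)\le f(\md z).
\]
None of the constants depends on $f$, which completes the proof. \qed

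\begin{thebibliography}{99}

\bibitem{ALMT} D.~Amelunxen, M.~Lotz, M.~B. McCoy, and J.~A. Tropp.
Living on the edge: phase transitions in convex programs with random data.
\emph{Information and Inference}, 3(3):224--294, 2014.

\bibitem{AG} A.~Atamt\"urk and A.~G\'omez.
Rank-one convexification for sparse regression. arXiv:1901.10334, 2019.

\bibitem{BLM} M.~Bayati, M.~Lelarge, and A.~Montanari.
Universality in polytope phase transitions and message passing algorithms.
\emph{Ann. Appl. Probab.}, 25(2):753--822, 2015.

\bibitem{BB} \.I.~Bayram and S.~Bulek.
A penalty function promoting sparsity within and across groups.
\emph{IEEE Trans. Signal Process.}, 65(16):4238--4251, 2017.

\bibitem{Bolt} E.~Bolthausen.
An iterative construction of solutions of the TAP equations for the
Sherrington--Kirkpatrick model. \emph{Comm. Math. Phys.}, 325:333--366, 2014.

\bibitem{CA} F.~Campbell and G.~I. Allen.
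Within group variable selection through the Exclusive Lasso.
\emph{Electron. J. Stat.}, 11(2):4220--4257, 2017.

\bibitem{CP} E.~J. Cand\`es and Y.~Plan.
A probabilistic and RIPless theory of compressed sensing.
\emph{IEEE Trans. Inf. Theory}, 57(11):7235--7254, 2011.

\bibitem{Cel} M.~Celentano.
Sudakov--Fernique post-AMP, and a new proof of the local convexity of the TAP
free energy. \emph{Ann. Probab.}, 52(3), 2024.

\bibitem{CM} M.~Celentano and A.~Montanari.
Fundamental barriers to high-dimensional regression with convex penalties.
\emph{Ann. Statist.}, 50(1):170--196, 2022.

\bibitem{Chew} C.~Chew, S.~Ghosh, S.~Lahiry, S.~S. Mukherjee, and K.~A. Tan.
Exclusive Lasso: a network diffusion perspective. arXiv:2612.13151, 2026.

\bibitem{dAsp} A.~d'Aspremont, L.~El~Ghaoui, M.~I. Jordan, and G.~R.~G.
Lanckriet. A direct formulation for sparse PCA using semidefinite programming.
\emph{SIAM Review}, 49(3):434--448, 2007.

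\bibitem{DCL} H.~Dong, K.~Chen, and J.~Linderoth.
Regularization vs.\ relaxation: a conic optimization perspective of statistical
variable selection. arXiv:1510.06083, 2015.

\bibitem{DT} D.~L. Donoho and J.~Tanner.
Counting faces of randomly projected polytopes when the projection radically
lowers dimension. \emph{J. Amer. Math. Soc.}, 22(1):1--53, 2009.

\bibitem{Gor} Y.~Gordon.
On Milman's inequality and random subspaces which escape through a mesh in
$\R^n$. In \emph{Geometric Aspects of Functional Analysis}, Lecture Notes in
Math.\ 1317, pages 84--106. Springer, 1988.

\bibitem{GMB} D.~Gregoratti, X.~Mestre, and C.~Buelga.
Exclusive group Lasso for structured variable selection.
arXiv:2108.10284, 2021.

\bibitem{KXAH} M.~A. Khajehnejad, W.~Xu, A.~S. Avestimehr, and B.~Hassibi.
Improving the thresholds of sparse recovery: an analysis of a two-step
reweighted basis pursuit algorithm. \emph{IEEE Trans. Inf. Theory}, 61(9), 2015.

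\bibitem{McD} C.~McDiarmid.
On the method of bounded differences. In \emph{Surveys in Combinatorics},
pages 148--188. Cambridge University Press, 1989.

\bibitem{OB} G.~Obozinski and F.~Bach.
Convex relaxation for combinatorial penalties. arXiv:1205.1240, 2012.

\bibitem{Sel} I.~Selesnick.
Sparse regularization via convex analysis.
\emph{IEEE Trans. Signal Process.}, 65(17):4481--4494, 2017.

\bibitem{Shor} N.~Z. Shor.
Quadratic optimization problems.
\emph{Soviet J. Comput. Systems Sci.}, 25:1--11, 1987.

\bibitem{TYR} B.~Tan, A.~Yang, and C.~Rush.
Spectral dependence of convex regularization: fundamental limits under
right-rotationally invariant designs. arXiv:2608.07432, 2026.

\bibitem{TOH} C.~Thrampoulidis, S.~Oymak, and B.~Hassibi.
Regularized linear regression: a precise analysis of the estimation error.
In \emph{Proc. 28th Conference on Learning Theory}, pages 1683--1709, 2015.

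\bibitem{TGV} Y.~Traonmilin, R.~Gribonval, and S.~Vaiter.
A theory of optimal convex regularization for low-dimensional recovery.
arXiv:2112.03540, 2021.

\bibitem{Ver} R.~Vershynin.
Introduction to the non-asymptotic analysis of random matrices. In
\emph{Compressed Sensing: Theory and Applications}, pages 210--268. Cambridge
University Press, 2012.

\bibitem{Zhou} Y.~Zhou, R.~Jin, and S.~C.~H. Hoi.
Exclusive Lasso for multi-task feature selection.
In \emph{Proc. 13th International Conference on Artificial Intelligence and
Statistics}, pages 988--995, 2010.

\end{thebibliography}
\end{document}
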